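# Data-Driven Abstractions via Binary-Forest Gaussian Processes: The Exact Sample Exponent of $m$ Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes (GPs) with a binary-tree kernel suit formal verification because their posterior is piecewise constant, and hence already a finite abstraction. Smooth dynamics, however, fit such a kernel poorly. We determine what this costs, and how much of the cost is removed by adding $m$ tree kernels that read the bits of the state in different orders. For infinitely differentiable dynamics on an $n$-dimensional cube with Gaussian noise, uniform accuracy $\varepsilon$ is reached from $\varepsilon^{-2-n/\gamma_m-o(1)}$ uniformly drawn samples, in log-linear time. Conversely, if no partial derivative of order $m$ vanishes identically, then order $\varepsilon^{-2-n/\gamma_m}$ samples are necessary for all bit orders, weights and inputs chosen independently of the noise. The constant $\gamma_m$ solves a covering problem that does not involve $n$. We prove $\gamma_1=1$, $\gamma_2=3/2$ and $\gamma_m=\ln m+O(\ln\ln m)$. We also show that misspecification can be removed. For $n\ge2$, the function space of a single tree never contains that of a Matérn or squared-exponential kernel, whereas finitely many trees always suffice. For the squared-exponential kernel, the least number of bit orders is $e^{n/2+O(\ln n)}$. The sample bounds carry over to infinite-horizon reachability certificates from interval Markov chains with a common error radius.

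## 1. Introduction

Verifying a stochastic system with unknown dynamics requires a model learned from data, a bound on its error, and a finite abstraction on which the specification can be checked. *Gaussian process* (GP) regression supplies the first two (Jackson et al., 2020). Schön et al. (2024) observed that the *binary-tree* (BT) kernel of Cohen et al. (2022) also supplies the third. Its posterior is constant on the leaves of a tree, so an *interval Markov chain* (IMC) can be read off without optimizing over each cell.

The difficulty is that the dynamics are assumed to lie in the *reproducing kernel Hilbert space* (RKHS) of a continuous kernel, while learning takes place in the RKHS of a discontinuous one. The error bound of Schön et al. therefore needs the Gram matrix of the continuous kernel, and they ask whether this can be avoided. They also remark that refining a tree does not make it approximate a continuous kernel. Behind both points lies one question: can a model made of binary trees exploit smoothness?

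We answer this for *forests*, that is, sums of $m$ BT kernels with different bit orders. In a smooth function, a group of bits interacts with strength roughly equal to the product of their place values. A forest needs each strongly interacting group to be read early by at least one tree. This covering problem turns out to determine the sample exponent exactly. Our contributions are as follows.

- We solve the covering problem asymptotically. Its value is $\gamma_m=\ln m+O(\ln\ln m)$ (Theorem 1).
- We show that $m$ trees need $\varepsilon^{-2-n/\gamma_m+o(1)}$ samples to learn a generic smooth function to accuracy $\varepsilon$. The upper bound uses uniform inputs (Theorem 3). The lower bound covers all inputs, orders and weights that are independent of the noise (Theorem 4). Thus $m$ trees divide the dimension by about $\ln m$.
- We show that one tree is misspecified for $n\ge2$ under every encoding, and that a finite forest contains any given Sobolev space of order above $n/2$ (Theorem 2). This yields an error bound without the continuous Gram matrix (Corollary 1).
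- We transfer the rates to infinite-horizon reachability, for IMCs with a common error radius (Theorem 5).

**Related work:** Cohen et al. (2022) introduced bit orders and combine separate GPs with different orders. Here the kernels are added. Gracia and Lahijanian (2026) study when abstractions of known systems converge under refinement.

Averaging random trees is known to reduce bias (Arlot and Genuer, 2014). Mondrian forests are minimax optimal up to smoothness two (Mourtada et al., 2020), and debiased versions go further (Cattaneo et al., 2023). These gains use a number of trees that grows with the sample size. McCartan and Huang (2026) study a GP limit with infinitely many trees. We know of no earlier matching upper and lower bounds for a fixed number $m\ge2$ of BT kernels.

Two ideas come from other fields. Expanding a function in the bits of its argument and distributing the terms over tables is a technique of computer arithmetic (Hassler and Takagi, 1995; de Dinechin and Tisserand, 2005). Our two-tree forest is the bipartite table of Das Sarma and Matula (1995). The decay of Walsh coefficients with the sum of bit positions is due to Dick (2008), and Yoshiki (2017) expresses it through dyadic differences. Davydov and Rabarison (2014) show that sums over several partitions can improve approximation orders.

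Sec. 2 states the problem. Sec. 3 contains the results on learning, Sec. 4 applies them to verification, and Sec. 5 gives explicit small forests. All proofs are in the appendix.

## 2. Preliminaries and Problem Statement

Let $\mathbb N=\{1,2,\dots\}$, $\mathbb B=\{0,1\}$ and $\mathbb X=[0,1)^n$. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_2$ for the $L^2(\mathbb X)$ norm. The Hölder and $L^2$-Sobolev spaces of order $\beta$ on the closed cube are $C^\beta$ and $H^\beta$. Constants $c,C>0$ may change from line to line.

**Binary encoding:** For $b=n(j-1)+d$ with $1\le d\le n$, let $x[b]$ be the $j$th binary digit of $x_d$, using terminating expansions where there is a choice. Bit $b$ has place value $2^{-\lceil b/n\rceil}$. For finite $S\subset\mathbb N$, an *$S$-cell* is a set on which $x[S]:=(x[b])_{b\in S}$ is prescribed. It has volume $2^{-|S|}$. Put $\Psi_q(x):=(x[1],\dots,x[q])$. The *leaf* of $s\in\mathbb B^q$ is $\Xi(s):=\Psi_q^{-1}(s)$, and $x_s$ is its lower corner.

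**RKHS theory:** The RKHS of a kernel $k$ is $\mathcal H_k$. For a Matérn kernel it is a space $H^\beta$ with $\beta>n/2$ (Kanagawa et al., 2018). For a squared-exponential (SE) kernel it embeds continuously in every $H^\beta$ and every $C^\beta$.

**Dynamical systems:** The system $\mathbf M$ evolves by
$$x^+=f(x)+v,\qquad v\sim\mathcal N(\cdot\,|\,0,\sigma^2I_n),$$
with unknown $f:\mathbb X\to\mathbb X$ and known $\sigma>0$. The data are $y_l=f(x_l)+v_l$ for $l=1,\dots,N$, with independent noise. Each coordinate of $f$ is learned separately. In Sec. 3 and its proofs, $f$ denotes one coordinate.

**Reachability specifications:** The target $\mathcal T\subsetneq\mathbb X$ is a nonempty finite union of dyadic cubes. A trajectory satisfies $\psi_{\mathcal T}$ if it enters $\mathcal T$ before leaving $\mathbb X$.

**Problem 1.** For a GP whose kernel is a sum of $m$ BT kernels, determine how many samples are needed to reach uniform accuracy $\varepsilon$. Decide whether a finite $m$ can make the GP well specified.

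**Assumption 1.** The kernel and the inputs $x_1,\dots,x_N$ are independent of the noise $v_1,\dots,v_N$.

## 3. System Identification Using Binary-Forest Gaussian Processes

### 3.1 Binary-Forest Gaussian Processes

**Definition 1 (Forest kernel).** For $t=1,\dots,m$, fix an ordering of the bits, and let $S_{t,i}$ be the set of its first $i$ entries. A *forest kernel with $m$ trees* is
$$\hat k(x,x')=\sum_{t=1}^m\sum_{i\ge0}w_{t,i}\,\mathbf 1\big(x[S_{t,i}]=x'[S_{t,i}]\big),$$
with nonnegative summable weights. The $S_{t,i}$-cells are the *nodes of depth $i$* of tree $t$. The kernel has *precision* $q$ if it depends only on bits $1,\dots,q$.

For $m=1$ and finite precision, this is the BT kernel up to scaling and a constant term. Let $\hat K_N$ be the Gram matrix, $\hat k_N(x)=[\hat k(x_l,x)]_{l=1}^N$ and $Y=[y_l]_{l=1}^N$. The posterior mean and variance are
$$\hat\mu(x)=\hat k_N(x)^\top(\hat K_N+\sigma^2I)^{-1}Y,$$
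$$\hat\sigma^2(x)=\hat k(x,x)-\hat k_N(x)^\top(\hat K_N+\sigma^2I)^{-1}\hat k_N(x).$$
At precision $q$, both are constant on the $2^q$ leaves. Adding trees therefore does not enlarge the abstraction.

**Definition 2 (Covering number).** A set $A\subset\mathbb N$ is *$L$-light* if $\sum_{b\in A}b\le L$. Let $\kappa_m(L)$ be the least integer for which there are $m$ sets, each of at most that size, such that every $L$-light set is contained in one of them.

**Theorem 1 (Order of a forest).** The limit
$$\gamma_m:=\lim_{L\to\infty}\frac{L}{\kappa_m(L)}=\sup_{L\in\mathbb N}\frac{L+1}{\kappa_m(L)+1}\tag{1}$$
exists, and the following hold.

(a) $\gamma_1=1$ and $\gamma_2=3/2$.

(b) $\gamma_m\le(r!\,m)^{1/r}$ for every $r\in\mathbb N$.

(c) $\gamma_m\ge z-3$ for every integer $z\ge2$ with $m\ge2z^4e^z$.

In particular, $\gamma_m=\ln m+O(\ln\ln m)$ as $m\to\infty$.

### 3.2 The Function Space of a Forest

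A forest need not approximate a continuous kernel in order to replace it in an error bound. It is enough that its RKHS contains the RKHS of that kernel.

**Theorem 2 (Trees needed for well-specification).**

(a) Let $n\ge2$. Take any encoding $\Psi:\mathbb X\to\mathbb B^{\mathbb N}$, any summable weights $w_i\ge0$, and the kernel
$$\sum_iw_i\mathbf 1\big(\Psi(x)\text{ and }\Psi(x')\text{ share their first }i\text{ bits}\big).$$
Its RKHS does not contain two $C^1$ functions whose gradients are linearly independent at some point. In particular, it contains no Matérn or SE space.

(b) For every $n$ and $\beta>n/2$, there are a forest kernel $\hat k$ with finitely many trees and a constant $C_0$ such that
$$\|f\|_{\mathcal H_{\hat k}}\le C_0\|f\|_{H^\beta}\qquad\text{for all }f\in H^\beta.$$

(c) The least number of trees in a forest kernel whose RKHS contains that of a given SE kernel is $e^{n/2+O(\ln n)}$ as $n\to\infty$.

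The trees in (b) have infinite depth. Setting $\hat k_q(x,x'):=\hat k(x_{\Psi_q(x)},x_{\Psi_q(x')})$ gives a forest kernel of precision $q$. Neither the number of trees nor $C_0$ depends on $q$, so the usual well-specified argument (e.g., Vakili et al., 2021) applies.

**Corollary 1 (Error bound for arbitrary inputs).** Let $\|f\|_{H^\beta}\le B$ with $\beta>n/2$, and let $\omega_q$ bound the oscillation of $f$ on each leaf. Under Assumption 1, with probability at least $1-\delta$, the posterior for $\hat k_q$ satisfies
$$\sup_{x\in\Xi(s)}|\hat\mu(s)-f(x)|\le\Big(C_0B+\sqrt{2\ln(2^{q+1}/\delta)}+\frac{\sqrt N\,\omega_q}{\sigma}\Big)\hat\sigma(s)+\omega_q$$
for all $s\in\mathbb B^q$.

No Gram matrix of a continuous kernel appears, and $\omega_q$ can be taken to tend to zero as $q\to\infty$.

### 3.3 Statistical Error Bounds

The next two theorems are the main result. They hold for every $m$, including forests too small to be well specified.

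**Theorem 3 (Achievable error).** Fix $n,m,\sigma,B$, a smoothness $\beta\ge1$, and
$$a>\frac n\beta+\frac n{\gamma_m}.$$
There is $N_0$, depending only on these quantities, such that for each $N\ge N_0$ some forest kernel with $m$ trees and precision $O(\log N)$ has the following property. For every $f$ with $\|f\|_{C^\beta}\le B$, and i.i.d. uniform inputs independent of the noise,
$$\mathbb P\big(\|\hat\mu-f\|_\infty\le N^{-1/(2+a)}\big)\ge1-1/N.$$
With the same probability, $O(N\log N)$ arithmetic operations produce $m$ look-up tables whose sum is within $1/N$ of $\hat\mu$.

The minimax exponent over all estimators corresponds to $a=n/\beta$ (Stone, 1982). For any smoothness, a fixed number of trees therefore comes arbitrarily close to it.

Call $f\in C^m$ *$m$-generic* if none of its partial derivatives of order $m$ vanishes identically. For example, a section $k(\cdot,x)$ of an SE kernel is $m$-generic for every $m$.

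**Theorem 4 (Necessary sample size).** Let $f$ be $m$-generic. There are $c,\varepsilon_0>0$, depending only on $f,m,n$, with the following property. For every forest kernel with $m$ trees and all inputs satisfying Assumption 1, and every $\varepsilon\le\varepsilon_0$,
$$\mathbb P\big(\|\hat\mu-f\|_\infty\le\varepsilon\big)\ge\tfrac12\quad\Longrightarrow\quad N\ge c\,\sigma^2\varepsilon^{-2-n/\gamma_m}.$$

This bound concerns one fixed function, and the orders, weights and inputs may be chosen with knowledge of it. If $f$ is infinitely differentiable and $m$-generic, we may take $\beta$ arbitrarily large in Theorem 3. The optimal sample size for $m$ trees is then
$$N=\varepsilon^{-2-n/\gamma_m+o(1)}\qquad(\varepsilon\to0).\tag{2}$$

**Remark 1 (Node-dependent splits).** The logarithm is not caused by fixing one bit order per tree. Let every node choose its own unused bit and its own weight, with $\hat k(x,x)$ bounded. Suppose that $f\in C^r$ has all partial derivatives of order $r$ nonzero at a common point. Then Theorem 4 holds with $\gamma_m$ replaced by any $\gamma>2(r!\,m)^{1/r}$, with constants that also depend on $r$ and $\gamma$. For $r=\lceil\ln m\rceil$, this threshold is $(2+o(1))\ln m$. The proof is in Appendix E.

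## 4. Verification Approach

Let $\hat\mu(s)\in\mathbb R^n$ collect the posterior means at precision $q$, clipped to $[0,1]^n$. Clipping does not increase the error. For a common radius $\varepsilon$, let $\underline p(s'|s)$ and $\overline p(s'|s)$ be the minimum and maximum of
$$\mathcal N\big(\Xi(s')\,|\,\hat\mu(s)+e,\sigma^2I_n\big)\qquad\text{over }e\in[-\varepsilon,\varepsilon]^n.$$
This is the IMC of Schön et al. (2024) with one change. We use the noise variance where their formula has the posterior variance, since the true transitions must lie between the bounds.

A row $p$ is *admissible* at $s$ if $\underline p(\cdot|s)\le p\le\overline p(\cdot|s)$ and $\sum_{s'}p(s')\le1$. Its missing mass leaves $\mathbb X$. The values $V_{\min}$ and $V_{\max}$ equal $1$ on target leaves. Elsewhere they solve $V(s)=\min_p\sum_{s'}p(s')V(s')$ and the corresponding equation with a maximum. They can be computed by interval iteration (Haddad and Monmege, 2018).

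**Theorem 5 (Satisfaction probability and gap).** There are $q_0,c,C$, depending only on $n,\sigma,\mathcal T$, such that the following hold for $q\ge q_0$ and $0<\varepsilon\le1$.

(a) If $\|\hat\mu_d-f_d\|_\infty\le\varepsilon$ for all $d$, then for every initial state $x$,
$$V_{\min}(\Psi_q(x))\le\mathbb P_x(\mathbf M\models\psi_{\mathcal T})\le V_{\max}(\Psi_q(x)).$$

(b) Every leaf outside $\mathcal T$ satisfies $c\varepsilon\le V_{\max}(s)-V_{\min}(s)\le C\varepsilon$.

For dynamics in a known SE ball, $m$ trees thus give a sound certificate of gap $\Delta$, with confidence $1-n/N$, from $N=\Delta^{-2-n/\gamma_m-o(1)}$ uniform samples. If a coordinate of $f$ is $m$-generic, Theorem 4 shows that this exponent cannot be improved by any such IMC whose radius is fixed in advance and bounds the error with probability at least $1/2$.

## 5. Case Study

By (1), each cover of the $L$-light sets gives a lower bound on $\gamma_m$. The following covers can be checked by hand.

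| Trees | $L$ | Cover | $\gamma_m$ | Achieved exponent of $1/\varepsilon$, up to $o(1)$ |
|---|---|---|---|---|
| 1 | 1 | $\{1\}$ | $1$ | $2+n$ |
| 2 | 2 | $\{1\},\{2\}$ | $3/2$ | $2+2n/3$ |
| 3 | 6 | $\{1,2,3\},\{1,2,4\},\{1,5,6\}$ | $\ge7/4$ | $2+4n/7$ |
| 5 | 5 | $\{1,2\},\{1,3\},\{1,4\},\{2,3\},\{5\}$ | $\ge2$ | $2+n/2$ |

To build the forest, cut the $q$ bits into equal consecutive blocks numbered $0,\dots,L$. Each tree reads block $0$ and the blocks in its set, and carries all its weight at that depth.

Consider the planar example of Schön et al. (2024), with $f_1(x)=0.5x_1+0.25\sin x_2$ and $f_2$ defined symmetrically, rescaled to the unit square. Both coordinates are $1$-generic. One tree therefore needs order $\varepsilon^{-4}$ samples, whatever its precision, weights and bit order. Five trees need at most $\varepsilon^{-3-o(1)}$. These are asymptotic statements, and we report no numerical experiments.

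## 6. Conclusion

For generic smooth dynamics, adding $m$ binary-tree kernels divides the dimension in the sample exponent by exactly $\gamma_m\sim\ln m$. The piecewise-constant posterior is retained, and for uniform inputs so is log-linear training. A finite forest also removes the misspecification that one tree cannot avoid.

Our constants grow quickly with $m$, and we have not determined $\gamma_m$ for $m\ge3$. The lower bound concerns forest posterior means under Assumption 1. It does not cover hyperparameters fitted to the same outputs or nonlinear encodings of the state.

## Appendix A. Proof of Theorem 1

*The limit.* Let $S_1,\dots,S_m$ be an optimal cover for $L_0$. Given $L$, put $h=\lfloor L/(L_0+1)\rfloor+1$ and
$$S_t'=\{b\in\mathbb N:\lfloor b/h\rfloor\in S_t\cup\{0\}\}.$$
If $A$ is $L$-light, the distinct nonzero values $\lfloor b/h\rfloor$, $b\in A$, sum to at most $L/h<L_0+1$. They form an $L_0$-light set, so $A$ lies in some $S_t'$. Hence $\kappa_m(L)\le(\kappa_m(L_0)+1)h$, and
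$$\limsup_L\frac{\kappa_m(L)}L\le\inf_{L_0}\frac{\kappa_m(L_0)+1}{L_0+1}\le\liminf_L\frac{\kappa_m(L)}L.$$
Covering the singletons requires $\kappa_m(L)\ge L/m$. This proves (1).

*(a)* Clearly $\kappa_1(L)=L$. Since $\kappa_2(2)=1$, we have $\gamma_2\ge3/2$.

For the converse, suppose $u:=L-\kappa_2(L)\ge1$. The complements in $\{1,\dots,L\}$ of the two covering sets have size at least $u$. They are disjoint because all singletons are covered. Their minima $b_1<b_2$ form an uncovered pair, so $b_1+b_2>L$. Therefore $u\le L-b_2+1\le b_1$ and $2u\le L-b_1+1$. Adding gives $3u\le L+1$, so $\gamma_2\le3/2$.

*(b)* There are $\binom Lr$ ordered $r$-tuples of positive integers with sum at most $L$. Only $O(L^{r-1})$ have a repeated entry. So there are $(1+o(1))L^r/(r!)^2$ light sets of size $r$. A cover contains at most $m\,\kappa_m(L)^r/r!$ of them. Let $L\to\infty$.

*(c)* Put $L=z^4$. Form a random set $S$ by including each $b\le L$ independently with probability $e^{-zb/L}$. A light set $A$ has $|A|\le\sqrt2z^2$ and lies in $S$ with probability at least $e^{-z}$.

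The variable $|S\setminus A|$ is independent of that event, and its mean and variance are at most $L/z=z^3$. By Chebyshev's inequality it is at most $z^3+z^2$ with probability at least $1/2$. So, with probability at least $e^{-z}/2$,
$$A\subset S\quad\text{and}\quad|S|+1\le z^3+3z^2.$$
Draw $m\ge2Le^z$ independent sets and discard the oversized ones. Some light set remains uncovered with probability at most $2^Le^{-L}<1$. By (1), $\gamma_m\ge z^4/(z^3+3z^2)\ge z-3$.

The asymptotic formula follows from $r=\lceil\ln m\rceil$, Stirling's formula, and $z=\lfloor\ln m-4\ln\ln m-1\rfloor$. ∎

## Appendix B. Two Lemmas on Bits and Smoothness

The first lemma shows that covering the light sets is sufficient for approximation. The second shows that it is necessary.

**Lemma 1.** Let $a>n/\beta+n/\gamma_m$. For each $\ell\in\mathbb N$ there are sets $S_1(\ell),\dots,S_m(\ell)$ of size at most $a\ell+C$ with the following property. Suppose either that $p=\infty$ and $\|f\|_{C^\beta}\le B$, or that $p=2$, $\beta>n/2$ and $\|f\|_{H^\beta}\le B$. Then $f=\sum_\tau g_\tau$ pointwise, where the terms have levels $\ell_\tau\ge0$ such that:

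1. $\|g_\tau\|_p\le CB\,2^{-\ell_\tau}$;
2. for each $\ell\in\mathbb N$, at most $C\ell^{\lceil\beta\rceil}$ terms have $\ell_\tau\le\ell$;
3. if $\ell\ge\ell_\tau$, then $g_\tau$ depends only on the bits in one of the sets $S_t(\ell)$.

The constant $C$ depends only on $n,m,\beta,a$.

*Proof.* Take an optimal cover of the $n\ell$-light sets by subsets of $\{1,\dots,n\ell\}$, and add all bits $b\le n\ell/\beta$ to each set. The size bound follows from (1).

Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta$ on the dyadic cubes of side $2^{-j}$, and let $P_{-1}=0$. We use the standard estimate
$$\|f-P_jf\|_p\le CB\,2^{-j\beta}.$$
It follows from Taylor's theorem for $p=\infty$, and from the Bramble–Hilbert lemma, including fractional orders, for $p=2$ (Dupont and Scott, 1980). Since $f$ is continuous on the closed cube, also $P_jf\to f$ uniformly.

Let $u\in[0,1)^n$ be the rescaled position of $x$ in its cube of side $2^{-j}$. Write
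$$P_jf-P_{j-1}f=\sum_{|\alpha|<\beta}c_{j,\alpha}\,u^\alpha.$$
Each $c_{j,\alpha}$ is a function of the first $nj$ bits. Equivalence of norms on polynomials gives $\|c_{j,\alpha}\|_p\le CB2^{-j\beta}$.

Substitute $u_d=\sum_{i\ge1}2^{-i}x[n(j+i-1)+d]$ and expand. With $r=|\alpha|<\beta$, the resulting terms are
$$g_\tau=c_{j,\alpha}\,2^{-(i_1+\dots+i_r)}\,x[b_1]\cdots x[b_r],\qquad b_k\le n(j+i_k).$$
Set $\ell_\tau=j\beta+i_1+\dots+i_r$. Properties 1 and 2 are immediate. Property 3 holds because
$$nj\le n\ell_\tau/\beta\qquad\text{and}\qquad b_1+\dots+b_r\le n(jr+i_1+\dots+i_r)\le n\ell_\tau.$$
The series converges absolutely and uniformly. For $p=2$ this uses $\|c_{j,\alpha}\|_\infty\le2^{jn/2}\|c_{j,\alpha}\|_2$ and $\beta>n/2$. ∎

For finite $A\subset\mathbb N$, let $\chi_A(x)=(-1)^{\sum_{b\in A}x[b]}$ be the Walsh function. Define
$$\Delta_Ag(x)=\sum_{x'}\chi_A(x')g(x'),$$
where $x'$ ranges over the $2^{|A|}$ points whose bits agree with those of $x$ outside $A$. If $g$ does not depend on some bit of $A$, then $\Delta_Ag=0$.

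**Lemma 2.** Let $f$ be $m$-generic. There are $b_0\in\mathbb N$ and $c_f>0$ with the following property. For any $L$ and any sets $S_1,\dots,S_m$ of size at most $\kappa_m(L)-b_0-1$, there are a set $A$ and a $\{1,\dots,b_0\}$-cell $Q$ such that:

1. $1\le|A|\le m$, $\min A>b_0$, and $A\not\subset S_t$ for every $t$;
2. on $Q$, the function $\Delta_Af$ has constant sign and $|\Delta_Af|\ge c_f2^{-L/n}$.

*Proof.* No derivative $\partial^\alpha f$ with $1\le|\alpha|\le m$ vanishes identically. So there are $c>0$ and a multiple $b_0$ of $n$ such that each satisfies $|\partial^\alpha f|\ge c$ on some $\{1,\dots,b_0\}$-cell $Q_\alpha$. These cells are cubes.

The sets $S_t\cup\{1,\dots,b_0\}$ are smaller than $\kappa_m(L)$, so some $L$-light set lies in none of them. Keep one missing element for each $t$. This gives an $L$-light set $A$ with property 1.

Let $\alpha_d$ count the bits of $A$ that belong to coordinate $d$, and take $Q=Q_\alpha$. On $Q$, the function $(-1)^{|A|}\Delta_Af$ is an iterated forward difference with steps $2^{-\lceil b/n\rceil}$, $b\in A$. It equals the product of these steps times an average of $\partial^\alpha f$ over points of $Q$. The product is at least $2^{-L/n-m}$. ∎

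## Appendix C. Proofs of Theorem 2 and Corollary 1

The RKHS of a tree or forest kernel consists of the functions
$$g=\sum_{\nu}\sqrt{w_\nu}\,\theta_\nu\mathbf 1_\nu,\qquad\theta\in\ell^2,\tag{3}$$
where $\nu$ ranges over the nodes and $w_\nu$ is the weight at that node. The norm of $g$ is the least $\ell^2$ norm of such a $\theta$. Let $W=\hat k(x,x)$ denote the total weight.

*(a)* Let both coordinates of $F:\mathbb X\to\mathbb R^2$ lie in the RKHS, with coefficients $\theta_\nu\in\mathbb R^2$. By Cauchy–Schwarz, every node $\nu$ satisfies
$$\operatorname{diam}F(\nu)^2\le4W\sum_{\nu'\text{ strictly below }\nu}|\theta_{\nu'}|^2.$$
Summed over the nodes of depth $i$, the right side is the tail of a convergent series. Hence $F(\mathbb X)$ has area zero. But a $C^1$ map of rank two at some point has an image with nonempty interior.

*(b)* By Theorem 1, choose $m_0$ and $a$ with $n/\beta+n/\gamma_{m_0}<a<2$. Choose $\zeta\in(0,1)$ and $P\in\mathbb N$ with
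$$a_1:=a\frac{1+\zeta}{1-\zeta}<2,\qquad(1+\zeta)^{-P}\le\zeta.$$
Apply Lemma 1 with $m_0$ and $p=2$, and put $\ell_j=\lceil(1+\zeta)^j\rceil$ for $j\ge0$.

For each $t\le m_0$ and each residue modulo $P$, form a bit order as follows. List the sets $S_t(\ell_j)$ for increasing $j$ in that residue class, skipping repeated bits. This gives $m_0P$ trees. Summing a geometric series shows that $S_t(\ell_j)$ lies in a prefix of length at most
$$a(1+\zeta)^j/(1-\zeta)+C(j+1).$$
For each term $g_\tau$, take the least $j$ with $(1+\zeta)^j\ge\ell_\tau$. Then $g_\tau$ depends only on a prefix of one tree, of length
$$J_\tau\le a_1\ell_\tau+C\log(2+\ell_\tau).$$

Take $w_{t,i}=2^{-\rho i}$, where $\rho>0$ and $(1+\rho)a_1<2$. By (3),
$$\|g_\tau\|_{\mathcal H_{\hat k}}\le2^{(1+\rho)J_\tau/2}\|g_\tau\|_2\le CB\,(2+\ell_\tau)^C\,2^{-(1-(1+\rho)a_1/2)\ell_\tau}.$$
By property 2 of Lemma 1, these norms sum to at most $CB$. Convergence in an RKHS implies pointwise convergence, so the sum is $f$.

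*(c), upper bound.* Theorem 1(c) gives $m_0=e^{n/2+O(\ln n)}$ with $\gamma_{m_0}\ge n/2+2$. In (b), take $a=2n/(n+2)$, a sufficiently large $\beta$, and $\zeta=1/(2n+2)$. Then $a_1<2$ and $P=O(n\ln n)$. The SE space embeds in $H^\beta$.

*(c), lower bound.* Suppose that the RKHS of a forest with $m$ trees contains a section $f$ of the SE kernel. For large $L$, put $J=\kappa_m(L)-b_0-1$ and apply Lemma 2 to the prefixes $S_{t,J}$. Then
$$\Big|\int_Qf\chi_A\Big|=2^{-|A|}\Big|\int_Q\Delta_Af\Big|\ge c\,2^{-L/n}.$$
For a node $\nu$ of depth $i$, the integral $\int_{Q\cap\nu}\chi_A$ vanishes if $i\le J$, and otherwise has modulus at most $2^{-i}$. By (3) and Cauchy–Schwarz,
$$\Big|\int_Qf\chi_A\Big|^2\le\|f\|^2_{\mathcal H_{\hat k}}\,W\,2^{-J}.$$
Letting $L\to\infty$ gives $\gamma_m\ge n/2$. Theorem 1(b) with $r=\lceil n/2\rceil$ now gives $m\ge(n/2)^r/r!=e^{n/2-O(\ln n)}$. ∎

*Proof of Corollary 1.* Condition on the inputs, and put $s_l=\Psi_q(x_l)$. Write $\hat\mu(s)=\sum_l\alpha_ly_l$. Expanding the square gives
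$$\hat\sigma^2(s)=\Big\|\hat k(\cdot,x_s)-\sum_l\alpha_l\hat k(\cdot,x_{s_l})\Big\|^2_{\mathcal H_{\hat k}}+\sigma^2|\alpha|^2.$$
Hence $|f(x_s)-\sum_l\alpha_lf(x_{s_l})|\le C_0B\hat\sigma(s)$. Replacing each $x_{s_l}$ by $x_l$ costs at most $\sqrt N|\alpha|\omega_q\le\sqrt N\omega_q\hat\sigma(s)/\sigma$. Replacing $x_s$ by $x$ costs $\omega_q$. Finally, $\sum_l\alpha_lv_l$ is a centered Gaussian with standard deviation at most $\hat\sigma(s)$. A union bound over the leaves completes the proof. ∎

## Appendix D. Proof of Theorem 3

*The kernel.* Choose $a'$ with $n/\beta+n/\gamma_m<a'<a$. Put $\eta=N^{-1/(2+a')}$ and $\ell=\lceil\log_2(1/\eta)\rceil$. Let $S_t=S_t(\ell)$ be the sets of Lemma 1 for $a'$, and take
$$\hat k(x,x')=\frac1m\sum_{t=1}^m\mathbf 1\big(x[S_t]=x'[S_t]\big).$$
This forest kernel has precision $n\ell$. With $D=\max_t2^{|S_t|}$, we have $D\le C\eta^{-a'}$ and $D/N\le C\eta^2$.

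Let $\mathcal A$ be the family of sets contained in some $S_t$, and let $\mathcal V$ be the span of the orthonormal functions $\chi_A$, $A\in\mathcal A$. Then $|\mathcal A|\le mD$ and
$$\hat k(x,x')=\sum_{A\in\mathcal A}\lambda_A\chi_A(x)\chi_A(x'),\qquad\lambda_A=\frac1m\sum_{t:\,A\subset S_t}2^{-|S_t|}\ge\frac1{mD}.$$

*Normal equations.* For $y\in\mathbb R^N$ and $g\in\mathcal V$, define
$$Ry=\frac1N\sum_ly_l\sum_{A\in\mathcal A}\chi_A(x_l)\chi_A,\qquad Gg=R[g(x_l)]_{l=1}^N,\qquad\Gamma\chi_A=\frac{\sigma^2}{N\lambda_A}\chi_A.$$
The posterior mean minimizes $\sum_l(y_l-g(x_l))^2+\sigma^2\|g\|^2_{\mathcal H_{\hat k}}$. With $E=G+\Gamma-I$, it therefore solves
$$(I+E)\hat\mu=RY.\tag{4}$$
For nonempty $T\subset\{1,\dots,m\}$, put $S_T=\bigcap_{t\in T}S_t$. Inclusion–exclusion gives
$$Ry(x)=\sum_{T\ne\emptyset}(-1)^{|T|+1}\frac{2^{|S_T|}}N\sum_{l:\,x_l[S_T]=x[S_T]}y_l.\tag{5}$$

*Three events.* Subscripts on operator norms indicate the norm used on $\mathcal V$. For large $N$, the following hold together with probability at least $1-1/N$.

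1. Every $S_T$-cell contains at most $2N2^{-|S_T|}$ inputs. There are at most $2^mD$ cells, and by Chernoff's bound each fails with probability at most $e^{-N/(3D)}$. By (5), this event gives $\|Ry\|_\infty\le2^{m+1}\max_l|y_l|$.
2. The noise vector satisfies $\|Rv\|_\infty\le C\eta\sqrt{\ln N}$. Given inputs satisfying event 1, each term of (5) is Gaussian with variance at most $2\sigma^2D/N$. Apply a union bound over the cells.
3. $\|G-I\|_2\le C\eta\sqrt{\ln N}$.

For event 3 we use the matrix Chernoff bound (Tropp, 2012), as in Cohen et al. (2013). If $z_l\in\mathbb R^M$ are i.i.d. with $\mathbb Ez_lz_l^\top=I$ and $|z_l|^2\le M$, then for $0<u\le1$,
$$\mathbb P\Big(\Big\|\frac1N\sum_lz_lz_l^\top-I\Big\|>u\Big)\le2Me^{-Nu^2/(3M)}.$$
Apply this to $z_l=[\chi_A(x_l)]_{A\in\mathcal A}$.

*Stability in the supremum norm.* Let $\Pi_t$ average over $S_t$-cells. It fixes $\chi_A$ when $A\subset S_t$ and annihilates it otherwise. The number $\lambda_A$ depends only on $\{t:A\subset S_t\}$. So $\Gamma$ is a combination of the operators $\prod_{t\in T}\Pi_t\prod_{t\notin T}(I-\Pi_t)$, with coefficients at most $\sigma^2mD/N$. Thus both $\|\Gamma\|_2$ and $\|\Gamma\|_\infty$ are at most $C\eta^2$.

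For large $N$ we obtain
$$\|E\|_\infty\le C,\qquad\|E\|_2\le\sqrt\eta\le\tfrac12.$$
On $\mathcal V$ we have $\|g\|_2\le\|g\|_\infty\le\sqrt{mD}\,\|g\|_2$, so $\|E^j\|_\infty\le C\eta^{(j-a')/2}$. For the fixed integer $j_0=\lceil a'\rceil+1$ and large $N$, this is at most $1/2$. Grouping the Neumann series in blocks of length $j_0$ yields
$$\|(I+E)^{-1}\|_\infty\le2\sum_{j<j_0}\|E\|_\infty^j\le C.$$

*The error.* Apply Lemma 1 with $p=\infty$, and let $g=\sum_{\ell_\tau\le\ell}g_\tau$. Then $g\in\mathcal V$, $\|g\|_\infty\le C$ and $\|f-g\|_\infty\le C\ell^{\lceil\beta\rceil}\eta$. By (4),
$$\hat\mu-g=(I+E)^{-1}\big(R[(f-g)(x_l)]_{l=1}^N+Rv-\Gamma g\big).$$
Hence $\|\hat\mu-f\|_\infty\le C\eta(\ln N)^{\lceil\beta\rceil}$. Since $a'<a$, this is at most $N^{-1/(2+a)}$ for large $N$.

*Computation.* Reading the bits and indexing $\mathcal A$ costs $O(N\log N)$. Assign each $A\in\mathcal A$ to the first $S_t$ containing it. Fast Walsh–Hadamard transforms then turn a coefficient vector into $m$ tables, and turn cell sums over the data into the coefficients of $Ry$. One application of $E$ thus costs $O(m(N+D\log D))=O(N)$. The iteration $g\leftarrow RY-Eg$ contracts by $1/2$ in $L^2$. After $O(\log N)$ steps it is within $1/N$ of $\hat\mu$ in the supremum norm. ∎

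## Appendix E. Proofs of Theorem 4 and Remark 1

By Assumption 1, we may fix a kernel and inputs for which the conditional success probability is at least $1/2$. For a node $\nu$, let $N_\nu$ count the inputs in it, and put $u_\nu=w_\nu N_\nu/\sigma^2$.

Let $J\ge0$ be a depth, to be chosen in Step 3. Call a node of depth $i>J$ *active* if $u_\nu\ge(i-J)^{-2}$. Let $U$ be the union of the active nodes.

*Step 1: active nodes need many samples.* The fitted values at the inputs are $HY$, where $H=I-\sigma^2(\hat K_N+\sigma^2I)^{-1}$. Let $e\in\{0,1\}^N$ indicate the inputs in an active node $\nu$. Since $\hat K_N\succeq w_\nu ee^\top$ and inversion reverses the positive-definite order,
$$e^\top He\ge N_\nu\frac{u_\nu}{1+u_\nu}.$$
The average fitted value $e^\top HY/N_\nu$ is therefore Gaussian with standard deviation
$$\frac{\sigma|He|}{N_\nu}\ge\frac{\sigma\,e^\top He}{N_\nu^{3/2}}\ge\frac{\sigma}{2(i-J)^2\sqrt{N_\nu}}.$$
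With probability at least $1/2$, it lies in a fixed interval of length $2\varepsilon$. So its standard deviation is at most $4\varepsilon/\sqrt{2\pi}\le2\varepsilon$, which gives
$$N_\nu\ge\frac{\sigma^2}{16\varepsilon^2(i-J)^4}.$$
The nodes at one depth of one tree are disjoint, so at most $16(i-J)^4N\varepsilon^2/\sigma^2$ of them are active. Each has volume $2^{-i}$. Summing over depths and trees gives
$$\operatorname{vol}(U)\le Cm\,\frac{N\varepsilon^2}{\sigma^2}\,2^{-J}.\tag{6}$$

*Step 2: the other deep nodes contribute little.* Let $\bar\mu=\mathbb E\hat\mu$ be the fit to noise-free outputs. A Gaussian that lies in a bounded interval with probability at least $1/2$ has its mean in that interval. Hence $\|\bar\mu-f\|_\infty\le\varepsilon$.

The coefficient of $\hat k(\cdot,x_l)$ in $\bar\mu$ equals $(f-\bar\mu)(x_l)/\sigma^2$. Therefore
$$\bar\mu=\sum_\nu\xi_\nu\mathbf 1_\nu,\qquad\xi_\nu=\frac{w_\nu}{\sigma^2}\sum_{x_l\in\nu}(f-\bar\mu)(x_l),\qquad|\xi_\nu|\le u_\nu\varepsilon.$$
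Let $g$ be the part of this sum with depth at most $J$. Outside $U$, the remainder is at most $m\varepsilon\sum_{j\ge1}j^{-2}\le2m\varepsilon$ in modulus. Thus
$$|f-g|\le(2m+1)\varepsilon\quad\text{on }\mathbb X\setminus U.\tag{7}$$

*Step 3: the set $U$ is large.* Let $L$ be the largest integer with
$$c_f2^{-L/n}>2^m(2m+1)\varepsilon,$$
and put $J=\kappa_m(L)-b_0-1$. For small $\varepsilon$, we have $L\ge1$ and $J\ge0$. Lemma 2, applied to the prefixes $S_{t,J}$, gives $A$ and $Q$ with $\Delta_Ag=0$.

Take $x\in Q$. If none of the points in the sum $\Delta_Af(x)$ lay in $U$, then (7) would give $|\Delta_Af(x)|\le2^m(2m+1)\varepsilon$. This contradicts Lemma 2. So $Q$ is covered by at most $2^m$ images of $U$ under bit flips. Bit flips preserve volume, and hence $\operatorname{vol}(U)\ge2^{-m-b_0}$.

By (1), $\kappa_m(L)\ge L/\gamma_m-1$. Combining this with (6) and the maximality of $L$,
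$$N\varepsilon^2/\sigma^2\ge c\,2^J\ge c\,2^{L/\gamma_m}\ge c\,\varepsilon^{-n/\gamma_m}.\qquad∎$$

*Proof of Remark 1.* Steps 1 and 2 apply unchanged. Choose a multiple $b_0$ of $n$ and a $\{1,\dots,b_0\}$-cell $Q$ on which all derivatives of order $r$ are bounded away from zero. As in Lemma 2, every $L$-light set $A$ of size $r$ with $\min A>b_0$ satisfies $|\Delta_Af|\ge c2^{-L/n}$ on $Q$. Take $L$ maximal with $c2^{-L/n}>2^r(2m+1)\varepsilon$, and put $J=\lfloor L/\gamma\rfloor$.

Draw $A$ uniformly from these $(1+o(1))L^r/(r!)^2$ sets, and draw $x$ uniformly from $Q$, independently. Each of the $2^r$ points obtained from $x$ by flipping bits of $A$ is uniform on $Q$ and independent of $A$. The probability that some tree reads all of $A$ within $J$ steps at one of these points is therefore at most
$$(1+o(1))\,m\,2^r\,\frac{J^r/r!}{L^r/(r!)^2}\le(1+o(1))\,m\,r!\,(2/\gamma)^r.$$
This is bounded away from $1$ for small $\varepsilon$. On the complementary event $\Delta_Ag(x)=0$, so by (7) one of the points lies in $U$. Hence $\operatorname{vol}(U)\ge c$, and (6) finishes the proof. ∎

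## Appendix F. Proof of Theorem 5

Take $q_0$ large enough that $\mathcal T$ is a union of leaves. All shifted means lie in $[-1,2]^n$, so their Gaussian densities are bounded below on $\mathbb X$. Every admissible row thus sends mass at least some $p_0>0$ to $\mathcal T$. Both Bellman operators are therefore contractions with factor $1-p_0$.

*(a)* For $x\in\Xi(s)$, the true row $s'\mapsto\mathcal N(\Xi(s')|f(x),\sigma^2I_n)$ is admissible. By induction, the probability of reaching $\mathcal T$ within $j$ steps, without leaving $\mathbb X$, lies between the $j$th iterates of the two operators started from $\mathbf 1_{\mathcal T}$. Let $j\to\infty$.

*(b)* The Gaussian density is Lipschitz in its mean and $\mathbb X$ has unit volume. So $\sum_{s'}(\overline p-\underline p)(s'|s)\le C\varepsilon$. It follows that
$$\|V_{\max}-V_{\min}\|_\infty\le(1-p_0)\|V_{\max}-V_{\min}\|_\infty+C\varepsilon,$$
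which is the upper bound.

For the lower bound, fix a dyadic cube in $\mathcal T$ of side $h$, and cut it into four slabs along the first coordinate. Enlarge $q_0$ so that the slabs are unions of leaves. One of the outer slabs, $\mathcal T'$, is at distance at least $h/4$ from $\hat\mu(s)$ in that coordinate. Moving the mean away from it by $\varepsilon$ lowers its Gaussian mass by at least $c\varepsilon$.

Let $p^0$ be the row with unshifted mean. Both $p^0$ and $\underline p(\cdot|s)$ are admissible, and $V_{\max}\ge V_{\min}\ge0$. Hence
$$V_{\max}(s)-V_{\min}(s)\ge\sum_{s'}\big(p^0(s')-\underline p(s'|s)\big)V_{\min}(s')\ge\sum_{\Xi(s')\subset\mathcal T'}\big(p^0(s')-\underline p(s'|s)\big)\ge c\varepsilon.\qquad∎$$
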